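# The Rate-Distortion-Perception Trade-off for Stationary Codes: Exact Randomness Requirements for Every Ergodic Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy compression of an arbitrary stationary ergodic source with a finite alphabet by time-invariant (sliding-block) codes driven by i.i.d. noise. We require *perfect realism*: the entire output process must have exactly the law of the source. We characterize the trade-off between the compression rate $R>0$, the distortion, and the rates $R_c,R_e,R_d$ of common, encoder and decoder randomness. A code exists if and only if $R+R_c+R_d$ is at least the entropy rate of the source. When this holds, even with equality, neither further decoder randomness nor any encoder randomness lowers the distortion. For squared Euclidean distortion measures, with either no common randomness or enough of it, these codes match the $n$-letter limit for every source, and they can be made invertible. Neither restriction can be dropped. The classical equivalence of block and sliding-block codes fails for every other symmetric distortion measure that vanishes on the diagonal, and it fails for squared error at intermediate rates of common randomness. The proofs rest on the weak Pinsker theorem.

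## I. Introduction

Conventional rate-distortion theory has two coding theorems for a stationary ergodic source. One uses block codes. The other, due to Gray, Neuhoff and Ornstein [1], uses *stationary* codes, which apply the same rule at every position, as a convolutional network does. The two classes perform equally well, and neither needs randomness.

Randomness becomes necessary when the reconstruction must be distributed like the source [2], [3]; see [4] for a recent survey. For memoryless sources and block codes, Saldi *et al.* [5] and Wagner [6] determined the effect of a limited rate $R_c$ of common randomness. Theis and Wagner [7] gave a coding theorem with unlimited common randomness. Without common randomness, realism doubles the mean squared error [8], [9].

Hamdi, Wagner and Gündüz [10] brought private randomness into this theory. For a memoryless source with a finite alphabet, and realism up to a vanishing total variation distance (TVD), they obtained the conditions
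$$R\ge I(X;V),\qquad R+R_c\ge I(Y;V),\qquad R_d\ge H(Y|V),\tag{1}$$
where $X-V-Y$. They also showed that the encoder can be deterministic when $R<H(X)$. A lower bound on the total randomness, by entropy counting, appears in [11].

We ask what remains of these results for sources with memory and for stationary codes. The usual passage from block codes to stationary codes does not answer this. Concatenating realistic blocks does not give a realistic process, because the dependence between blocks is lost. Nor is there a small TVD to correct afterwards, because distinct ergodic laws are mutually singular. It is not even evident that a single perfectly realistic stationary code exists below the entropy rate $h$.

Such a code is supplied by Austin's weak Pinsker theorem [12]: every ergodic process is an invertible function of a process of small entropy and an independent i.i.d. process. One transmits the former and resamples the latter. That theorem has no fidelity criterion, and we build a rate-distortion theory on it.

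1. A noise-driven stationary map can be made deterministic, with exactly the same output law and nearly the same input-output statistics, if and only if it does not increase entropy (Theorem 4).
2. For every ergodic source and every distortion measure, we determine the trade-off among $R,R_c,R_e,R_d$ and distortion. Private randomness enters only through the condition $R+R_c+R_d\ge h$ (Theorem 6).
3. For Bernoulli sources, and for all sources under Euclidean distortion at both extremes of $R_c$, stationary codes match the $n$-letter limit. Both terminals can then be isomorphisms (Theorem 7).
4. Outside these cases, stationary codes can be strictly worse than block codes (Theorem 9).

The problem is closely tied to Sinai's factor theorem. For i.i.d. or Bernoulli outputs, that theorem has versions with a fidelity criterion [14], with a prescribed approximate joint law [15], and with an order constraint [16]. Here the output is an arbitrary ergodic process and must pass through a rate-limited link. We use Thouvenot's relative isomorphism theory [13], the soft covering method as developed by Cuff [18], the positivity of the Sinkhorn divergence [19], and Rudolph's method of constructing counterexamples [20].

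Section II formulates the problem and Section III states the derandomization theorem. Section IV contains the coding theorems and Section V the main achievability proof. The other proofs are in the appendices.

## II. Problem formulation

### A. Notation

A *process* is a stationary sequence $U=(U_t)_{t\in\mathbb Z}$ with a standard Borel alphabet, and $U^n=(U_1,\dots,U_n)$. Unless stated otherwise, processes considered together are jointly ergodic. Independence, Markov chains and equality in law ($\overset{d}{=}$) of processes refer to entire sequences. Logarithms are in base 2, and $[a]=\{1,\dots,\lfloor a\rfloor\}$.

A *stationary map* is a measurable map between sequence spaces that commutes with the shift. Its window need not be bounded. We write $W\preceq U$, and call $W$ a *factor* of $U$, if $W$ is almost surely the image of $U$ under a stationary map. We write $W\cong U$ if also $U\preceq W$.

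We denote the entropy rate by $h(U)$, and the conditional entropy rate given all of $Z$ by $h(U|Z)$. For $h(U)<\infty$, set
$$\bar I(U;V)=h(U)-h(U|V),\qquad \bar I(U;V|Z)=h(U|Z)-h(U|V,Z).$$

A *noise* is an i.i.d. process, possibly of infinite entropy. A *splitting* of $U$ is a pair $(S,B)\cong U$ in which $B$ is a noise independent of $S$. We write $U=\varphi(S,B)$ for the corresponding invertible map. A process is *Bernoulli* if it has a splitting with $S$ constant. Mixing Markov chains and their factors are Bernoulli [21].

### B. Definitions

The source $X$ is an ergodic process on a finite alphabet $\mathcal X$, with entropy rate $h=h(X)$. The distortion measure $d:\mathcal X^2\to[0,d_{\max}]$ extends to blocks by averaging. It is *Euclidean* if $d(x,y)=\|e(x)-e(y)\|^2$ for some map $e$ into a Euclidean space. Squared error, absolute error and Hamming distortion are Euclidean.

**Definition 1.** A process $W$ is *simulable from* $U$ if $(U,W)\overset d=(U,f(U,N))$ for some stationary map $f$ and some noise $N$ independent of $U$.

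With a bounded window, these are the primitive channels of Neuhoff and Shields [17].

**Definition 2.** Let $0<R<\infty$ and $R_c,R_e,R_d\in[0,\infty]$. An $(R,R_c,R_e,R_d)$ *stationary code* consists of noises $J,L_e,L_d$ with entropies at most $R_c,R_e,R_d$, and stationary maps
$$M=f(X,J,L_e),\qquad Y=g(M,J,L_d),\qquad\text{with } h(M)\le R.$$
The processes $X,J,L_e,L_d$ are mutually independent. The code has *perfect realism* if $Y\overset d=X$. We denote by $\Delta(R,R_c,R_e,R_d)$ the infimum of $\mathbb E\,d(X_0,Y_0)$ over such codes with perfect realism, where $\inf\emptyset=\infty$.

If $R<\log K$, Krieger's theorem [22] recodes $M$ invertibly into one $K$-ary symbol per source symbol. Fixed-length transmission is therefore included.

**Definition 3.** A stationary code is *invertible* if $L_e$ is constant and there is a noise $N$ such that $M,J,N$ are mutually independent and
$$(X,J)\cong(M,J,N),\qquad (M,J,L_d)\cong Y.$$

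## III. An exact derandomization theorem for stationary maps

Given processes $Z,U,W$, we say that a sequence $W^{(k)}$ *approximates $W$ over $Z$* if $(Z,W^{(k)})\overset d=(Z,W)$ for every $k$, and
$$\mathbb E[\alpha(Z,U)\,\beta(Z,W^{(k)})]\longrightarrow \mathbb E[\alpha(Z,U)\,\beta(Z,W)]\tag{2}$$
for all bounded measurable $\alpha,\beta$. The laws of both arguments are fixed, and cylinder functions are dense in $L^2$. Hence, for finite alphabets, (2) is equivalent to convergence of the finite-dimensional distributions of $(Z,U,W^{(k)})$.

**Theorem 4.** *Let $Z,U,W$ have finite entropy rates, and let $W$ be simulable from $(Z,U)$. Then $W$ can be approximated over $Z$ by factors of $(Z,U)$ if and only if*
$$h(W|Z)\le h(U|Z).$$

The proof is in Appendix B.

**Remark 5.** When $Z$ is constant and $W$ is a noise independent of $U$, this gives Sinai's theorem. When $U$ is the source, $Z$ the common randomness and $W$ the message, it is a counterpart of [10, Proposition 4] in which the source is arbitrary, the output law is preserved exactly, and equality of the entropies is allowed. Simulability cannot be omitted, even if $h(W)=0<h(U)$; see Appendix E.

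## IV. The rate-distortion-perception trade-off with perfect realism

### A. The role of private randomness for ergodic sources

Call $(X,V,Y)$ a *test triple* if
$$Y\overset d=X,\qquad X-V-Y,\qquad (V,Y)\text{ is simulable from }X.$$
The alphabet of $V$ is arbitrary. Define
$$\Delta^*(R,R_c)=\inf\big\{\mathbb E\,d(X_0,Y_0):\ \bar I(X;V)\le R,\ \ \bar I(Y;V)\le R+R_c\big\},\tag{3}$$
where the infimum is over test triples. The set is nonempty for every $R>0$. Indeed, by [12] there is a splitting $X=\varphi(S,B)$ with $h(S)<R$, and one can take $V=S$ and obtain $Y$ by resampling $B$.

The achievability part of the next theorem is proved in Section V, and the converse in Appendix C.

**Theorem 6.** *For every ergodic source on a finite alphabet, every distortion measure, every $R>0$ and all $R_c,R_e,R_d\in[0,\infty]$,*
$$\Delta(R,R_c,R_e,R_d)=\begin{cases}\Delta^*(R,R_c)&\text{if } R+R_c+R_d\ge h,\\ \infty&\text{otherwise.}\end{cases}$$

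No closure is taken in the rates. Encoder noise is useless at every rate, including $R\ge h$. Decoder noise does not trade off against distortion: below $(h-R-R_c)^+$ no code exists, and at that value the full performance is available.

### B. The $n$-letter limit and invertible codes

Let $\Delta_n(R,R_c)$ be the infimum of $\mathbb E\,d(X^n,Y^n)$ over random variables with
$$Y^n\overset d=X^n,\quad X^n-V-Y^n,\quad I(X^n;V)\le nR,\quad I(Y^n;V)\le n(R+R_c).\tag{4}$$
Set $\Delta_\infty=\liminf_n\Delta_n$. Taking $V=(M,J)$ shows that $\Delta_n$ is a lower bound for all length-$n$ block codes with perfect realism, including variable-length ones.

The quantity $\Delta_\infty(R,\infty)$ is the $n$-letter limit of the Blau–Michaeli function [3] at perfect realism. For Euclidean $d$, let $D(R)$ be Shannon's distortion-rate function of the process $(e(X_t))_t$ under squared error, with unrestricted reproduction points.

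**Theorem 7.** *For every $R>0$ we have $\Delta^*(R,R_c)\ge\Delta_\infty(R,R_c)$. Equality holds in each of the following cases.*

1. *The source is Bernoulli, and $d$ and $R_c$ are arbitrary.*
2. *The measure $d$ is Euclidean and $R_c=0$. The common value is $2D(R)$.*
3. *The measure $d$ is Euclidean and $R+R_c\ge h$. The common value is $\Delta_\infty(R,\infty)$.*

*In each case, if $R+R_c+R_d=h$, this value is approached by invertible $(R,R_c,0,R_d)$ codes with perfect realism.*

The proof is in Appendix D. In the second case, any ergodic source can be transformed invertibly into a message of rate $R\le h$ and independent white noise, so that resampling the noise gives distortion arbitrarily close to $2D(R)$. In the third case, the Blau–Michaeli limit is reached with no private randomness at either terminal.

For a memoryless source, $\Delta_n=\Delta_1$ by the usual single-letter argument [5]. This gives the following.

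**Corollary 8.** *For an i.i.d. source and $R>0$, the value $\Delta(R,R_c,R_e,R_d)$ is the infimum of $\mathbb E\,d(X_0,Y_0)$ over single-letter chains $X_0-V_0-Y_0$ with $Y_0\overset d=X_0$ and*
$$R\ge I(X_0;V_0),\qquad R+R_c\ge I(Y_0;V_0),\qquad R+R_c+R_d\ge H(X_0).$$

These inequalities follow from (1), so the region of [10] is reached with perfect realism. Fixed-length block codes cannot do this in general. They have at most $2^{n(R+R_c+R_d)}$ outputs, so perfect realism for a source of full support forces $R+R_c+R_d\ge\log|\mathcal X|$.

### C. Block codes can outperform stationary codes

The restrictions in Theorem 7 are essential. The following is proved in Appendix E.

**Theorem 9.**

1. *Let $d$ be symmetric, zero on the diagonal, and not Euclidean. There is an ergodic source on $\mathcal X$ with $\Delta^*(R,\infty)>\Delta_\infty(R,0)$ for all sufficiently small $R>0$.*
2. *For squared error, there are an ergodic source on five real letters and rates $R,R_c>0$ with $\Delta^*(R,R_c)>\Delta_\infty(R,R_c)$.*

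*In both cases, fixed-length block codes whose output converges to the source in TVD achieve a distortion strictly below $\Delta^*$.*

Thus, among symmetric distortion measures vanishing on the diagonal, and for $R_c\in\{0,\infty\}$, stationary codes match the $n$-letter limit for all ergodic sources if and only if $d$ is Euclidean. For squared error they always match it at the two extremes of common randomness, but need not in between.

## V. Achievability proof for Theorem 6

We use the published results (F1)–(F5) stated in Appendix A.

### A. A code with unrestricted private randomness

The decoder will synthesize the i.i.d. component of a splitting of $Y$. Errors in the law of that component can be removed exactly.

**Proposition 10.** *Let $(X,V,Y)$ be a test triple and $Y=\varphi(S,B)$ a splitting. Let $\theta\in(0,1)$ and $R_c<\infty$, and suppose that*
$$h(S)+(1-\theta)\bar I(X;V|S)<R,\qquad h(S)+(1-\theta)\bar I(Y;V|S)<R+R_c.\tag{5}$$
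*For every $\varepsilon>0$ there is a stationary code with $h(J)=R_c$, $h(M)<R$ and $S\preceq M$, whose output is $\varphi(S,B')$ with $(S,B')\overset d=(S,B)$, and whose distortion is at most $\mathbb E\,d(X_0,Y_0)+\theta d_{\max}+\varepsilon$.*

*Proof.* By (F1), we may take $S$, $B$ and $J$ to have finite alphabets. Let $p$ be the law of $B_0$. The encoder generates $S$ from $X$ and private noise, which is possible because $S\preceq Y$ is simulable from $X$.

*Step 1: reduction to blocks.* Choose a function $\psi$ of a finite window of $(S,B)$ that differs from $Y_0$ with probability at most $\varepsilon$. Write $\psi_t$ for its shifts. Since $S\preceq Y$, we have $X-(S,V)-B$. Hence, for $\mathcal G=\sigma(S,V)$,
$$\mathbb E\,d(X_0,\psi)=\sum_{x,y}d(x,y)\,\mathbb E\big[P(X_0=x|\mathcal G)\,P(\psi=y|\mathcal G)\big].$$
By martingale convergence in $L^2$, there are a finite letterwise quantization $V'$ of $V$ and an integer $r$ with the following property. The right side changes by at most $\varepsilon$ when $\mathcal G$ is replaced by any $\sigma$-algebra between $\sigma((S_t,V'_t)_{|t|\le r})$ and $\sigma(S,V)$.

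Replace $V$ by $V'$, which preserves (5). Under
$$\Gamma=P_{S^m,V^m}\,P_{X^m|S^m,V^m}\,P_{B^m|S^m,V^m},$$
the expected average of $d(X_t,\psi_t)$ along the block is at most
$$\mathbb E\,d(X_0,Y_0)+(1+d_{\max})\varepsilon+o(1).\tag{6}$$

*Step 2: a block code.* Choose $R'<R-h(S)$, and choose $0\le R_c'<R_c$ (or $R_c'=0$ if $R_c=0$), so that
$$R'>(1-\theta)\bar I(X;V|S),\qquad R'+R'_c>(1-\theta)\bar I(B;V|S).$$
This is possible because $\bar I(B;V|S)=\bar I(Y;V|S)$. Let $m=\lfloor(1-\theta)n\rfloor$.

For each $s^m$, draw independent codewords $v(s^m,i,j)\sim P_{V^m|S^m=s^m}$, with $i\in[2^{nR'}]$ and $j\in[2^{nR'_c}]$. Define a law $Q$ as follows. The block $S^m$ has its true law, the pair $(i,j)$ is uniform and independent of it, and $X^m,B^m$ are drawn from the two channels in $\Gamma$ with input $(S^m,v(S^m,i,j))$.

We use the soft covering lemma [18, Sec. VII]. If $K$ codewords are drawn independently from the input law of a channel, and a uniformly chosen one is sent, the expected TVD from the true output law is at most $P(\imath>\tau)+\frac12\sqrt{2^\tau/K}$. Here $\imath$ is the information density and $\tau$ is arbitrary. By the Shannon–McMillan theorem, the two information densities given $S^m$, divided by $m$, converge in probability to $\bar I(X;V|S)$ and $\bar I(B;V|S)$. Applying the lemma for each $s^m$ gives
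$$\|Q_{S^m,X^m,j}-P_{S^m,X^m}\times\mathrm{unif}\|_{TV}\to0,\qquad \|Q_{S^m,B^m}-P_{S^m}\times p^{\otimes m}\|_{TV}\to0\tag{7}$$
in expectation over the codebook. The average of $Q_{S^m,X^m,B^m}$ is the corresponding marginal of $\Gamma$. Since the distortion is bounded, we can fix codebooks for which both (6) and (7) hold under $Q$.

Both terminals extract from $J^n$ an index $j$ whose law is within $o(1)$ of uniform, using the asymptotic equipartition property. The encoder draws $i$ from $Q(i|s^m,x^m,j)$. The decoder draws $\hat B^m$ from $Q(b^m|s^m,i,j)$ and appends $n-m$ independent letters of law $p$. These draws can be made, with error $o(1)$ in TVD, from $n$ letters of noises $L_e,L_d$ that are uniform on a fixed, sufficiently large finite alphabet. In particular, $h(L_d)>H(p)$.

By (7), the law of $(S^m,X^m,\hat B^m)$ is within $o(1)$ of its law under $Q$, and $H(\hat B^n|S^m)=nH(p)-o(n)$. Moreover,
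$$I(\hat B^n;S^n|S^m)\le I(X^m;S^n|S^m)\le H(X^m|S^m)-m\,h(X|S)=o(n).$$
Therefore $H(\hat B^n|S^n)=nH(p)-o(n)$.

*Step 3: a stationary code with an exact output law.* The encoder generates an $n$-tower from further private noise, by (F5), and the block code is applied on each block of the tower. Let $K_t$ be the index $i$ when a block starts at $t$, and a blank otherwise. The message $M=(S,K)$ satisfies
$$h(M)\le h(S)+H(K_0)\le h(S)+R'+o(1)<R$$
for large $n$. The decoder obtains a process $\hat B\preceq(M,J,L_d)$.

Apply Lemma 11 of Appendix B with $Z=S$ and $U=(X,J,L_e,L_d)$. It shows that the law of $\hat B_0$ tends to $p$ and that $h(\hat B|S)\to H(p)$. Since $h(M,J,L_d|S)\ge H(p)$, (F4) gives a noise $B'\preceq(M,J,L_d)$ of law $p$, independent of $S$, with $P(B'_0\ne\hat B_0)\to0$.

The output $\varphi(S,B')$ has exactly the law of $X$. Its symbol at time $0$ differs from $\psi(S,\hat B)$ with probability at most $\varepsilon+o(1)$. By (6) and Lemma 11, its distortion is at most
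$$\mathbb E\,d(X_0,Y_0)+\theta d_{\max}+(1+2d_{\max})\varepsilon+o(1).$$
Rescaling $\varepsilon$ finishes the proof. ∎

### B. Achievability of Theorem 6

Assume $R+R_c+R_d\ge h$. If $h=0$, then (F3) shows that $Y\preceq X$ in every test triple, and the encoder sends $M=Y$.

Suppose $h>0$. Both information rates in (3) are at most $h$. We may therefore lower the rates, without changing $\Delta^*$, until
$$R>0,\qquad R+R_c+R_d=h.$$

Fix a test triple admissible in (3) and $\theta\in(0,1)$. By (F2), there is a splitting $Y=\varphi(S,B)$ with $h(S)<\theta R$. The chain $X-V-S$ gives $\bar I(X;V|S)\le\bar I(X;V)$. Since $S\preceq Y$, we also have $\bar I(Y;V|S)=\bar I(Y;V)-\bar I(S;V)$. Hence (5) holds, and Proposition 10 provides a code. We modify it in three steps.

*(i) The message.* Take a splitting $(Z,B_X)$ of $X$ with $h(Z)<R-h(M)$. Then $M$ is simulable from $(Z,J)$, because $B_X$ is a noise independent of that pair. By (F3),
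$$(Z,J,M)\cong(Z,J,A)$$
for a noise $A$ independent of $(Z,J)$, with $h(A)\le h(M)$. Append independent encoder noise to $A$ so that $h(Z)+h(A)=R$, and send $(Z,A)$. The decoder can recover the old message, so the output is unchanged. The new message, again denoted $M$, is independent of $J$ and has entropy rate exactly $R$.

*(ii) The encoder.* We have $h(M|J)=R\le h(X|J)$. By Theorem 4, $M$ is approximated over $J$ by messages $M^{(k)}\preceq(X,J)$. Keep the decoder. The law of its input is unchanged, so realism remains perfect. The distortion has the form
$$\sum_x\mathbb E\big[\mathbf 1\{X_0=x\}\,\beta_x(J,M^{(k)})\big],\tag{8}$$
where $\beta_x$ averages $d(x,Y_0)$ over the decoder noise. By (2), it converges to the previous distortion. Fix a large $k$ and write $M$ for $M^{(k)}$.

*(iii) The decoder.* Let $L$ be a new independent noise of entropy $R_d$, and let $U=(M,J,L)$. The current output $Y$ is simulable from $U$, and
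$$h(U)=R+R_c+R_d=h(Y).$$
The equality case of Theorem 4, with $Z$ constant, gives outputs $Y^{(k)}\preceq U$ that approximate $Y$. They have exactly the law of $X$. Their distortion is
$$\sum_y\mathbb E\big[\alpha_y(M,J)\,\mathbf 1\{Y^{(k)}_0=y\}\big],\qquad \alpha_y=\mathbb E[d(X_0,y)|M,J],\tag{9}$$
and it converges by (2).

We have obtained $(R,R_c,0,R_d)$ codes with perfect realism. Letting $\theta,\varepsilon\to0$ gives $\Delta(R,R_c,0,R_d)\le\Delta^*(R,R_c)$. ∎

## VI. Conclusion

For noise-driven stationary codes with perfect realism, private randomness has a single role, whatever the ergodic source: it makes up the entropy that the message and the common randomness do not supply. In the main cases of interest, near-optimal codes are pairs of isomorphisms. Unlike in conventional rate-distortion theory, time invariance can have a cost.

Our codes are nonconstructive and may have unbounded windows. We have not treated random fields or continuous alphabets. The dependence of the required window on the source remains open.

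## Appendix A: Some results from ergodic theory

In this list, $Z,U,W$ have finite entropy rates, and $Z$ may be constant.

**(F1) Recoding** [21], [22]. Noises of equal entropy are isomorphic. Every ergodic process of finite entropy rate is isomorphic to one with a finite alphabet.

**(F2) Relative weak Pinsker theorem** [12, Theorem A]. For every $\varepsilon>0$, there are a process $S$ with $h(S|Z)<\varepsilon$ and a noise $B$ independent of $(Z,S)$ such that $(Z,U)\cong(Z,S,B)$.

**(F3) Factors of relatively Bernoulli systems** [13]; see also [23]. If $W$ is simulable from $Z$, then $(Z,W)\cong(Z,A)$ for a noise $A$ independent of $Z$. Necessarily $h(A)=h(W|Z)$. In particular, $W\preceq Z$ if $h(W|Z)=0$.

**(F4) Perturbative relative Sinai theorem** [13], as stated in [24, Sec. 1]. For all $k$ and $\varepsilon>0$ there is $\delta=\delta(k,\varepsilon)>0$ with the following property. Let $(Z,U)$ be aperiodic, and let $p$ be a law on $[k]$ with $H(p)\le h(U|Z)$. Suppose that $\hat W\preceq(Z,U)$ has alphabet $[k]$ and
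$$\|P_{\hat W_0}-p\|_1+|h(\hat W|Z)-H(p)|<\delta.$$
Then there is a noise $W'\preceq(Z,U)$ of law $p$, independent of $Z$, with $P(W'_0\neq\hat W_0)<\varepsilon$.

**(F5) Strong Rokhlin lemma** [25]. Let $Z,U$ have finite alphabets. An *$n$-tower* for $(Z,U)$ is a binary process $T$ such that its ones are at least $n$ apart, $nP(T_1=1)\ge1-1/n$, and $\{T_1=1\}$ is independent of $(Z^n,U^n)$. Its *blocks* are the intervals $[t,t+n-1]$ with $T_t=1$. If $(Z,U)$ is aperiodic, there is an $n$-tower $T\preceq(Z,U)$. An $n$-tower can also be obtained as a factor of any nonconstant independent noise.

## Appendix B: Proof of Theorem 4

**Lemma 11.** *Let $Z,U$ have finite alphabets, and let $F_n=F_n(Z^n,U^n)$ be a word of length $n$ over a fixed finite alphabet. Define $\hat W$ by applying $F_n$ on the blocks of an $n$-tower $T$, and writing a fixed letter elsewhere. As $n\to\infty$:*

1. *The expectation of a fixed finite-window function of $(Z,U,\hat W)$ is within $o(1)$ of its expected average along $(Z^n,U^n,F_n)$.*
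2. *We have $h(\hat W|Z)\ge\frac1nH(F_n|Z^n)-o(1)$.*

*Proof.* Each block has the law of $(Z^n,U^n,F_n)$, and a fixed window lies inside a block with probability $1-o(1)$. This gives the first statement.

For the second, let $G_t$ be the block of $U$ starting at $t$ if $T_t=1$, the letter $U_t$ if $t$ lies in no block, and a blank otherwise. Then $U\preceq(G,T)$, so
$$h(U|Z,T,\hat W)\le H(G_1|Z,T,\hat W)\le\tfrac1nH(U^n|Z^n,F_n)+o(1).$$
The right side equals $h(U|Z)-\frac1nH(F_n|Z^n)+o(1)$. Now use
$$h(U|Z)\le h(T)+h(\hat W|Z)+h(U|Z,T,\hat W)$$
and $h(T)\le H(T_1)=o(1)$. ∎

The next lemma is a relative form of the residuality theorems in [15], whose category method is due to Burton and Rothstein. We prove it with the random choice of a deterministic map used in [10, Proposition 4].

**Lemma 12.** *Let $Z,U$ have finite entropy rates, and let $W$ be a noise independent of $Z$ with $h(W)\le h(U|Z)$. Then $W$ is approximated over $Z$ by factors $W^{(k)}\preceq(Z,U)$. If $U$ is also a noise independent of $Z$, and $h(U)=h(W)$, one can have $(Z,W^{(k)})\cong(Z,U)$.*

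*Proof.* By (F1), assume that all alphabets are finite. Let $p$ be the law of $W_0$. We may assume $H(p)>0$, so that $(Z,U)$ is aperiodic.

Draw the values $F_n(z,u)\sim P_{W^n|Z^n=z,U^n=u}$ independently over all pairs of words $(z,u)$. Put $\hat W^n=F_n(Z^n,U^n)$. Averaged over the choice of the map, $(Z^n,U^n,\hat W^n)$ has the law of $(Z^n,U^n,W^n)$. By the ergodic theorem, the frequency of each fixed pattern converges in probability to its true probability.

Let $q(w|z)=\sum_uP(u|z)\mathbf 1\{F_n(z,u)=w\}$. Conditioning on one value of the map does not affect the others. Hence
$$\mathbb E\big[q(w|z)\,\big|\,(Z^n,U^n,\hat W^n)=(z,u,w)\big]\le P(u|z)+p^{\otimes n}(w).$$
Fix $\gamma>0$. Since $H(p)\le h(U|Z)$, the Shannon–McMillan theorem shows that both terms are at most $2^{-n(H(p)-\gamma)}$ with probability tending to one. By Markov's inequality,
$$P\big(q(\hat W^n|Z^n)\le2^{-n(H(p)-2\gamma)}\big)\to1.$$
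Let $\gamma\to0$ slowly. We can then fix maps $F_n$ for which all expected pattern frequencies converge and $H(F_n|Z^n)\ge nH(p)-o(n)$.

Apply Lemma 11 with $T\preceq(Z,U)$. The finite-dimensional distributions of $(Z,U,\hat W)$ converge to those of $(Z,U,W)$. Also $h(\hat W|Z)\to H(p)$, the upper bound being $h(\hat W|Z)\le H(\hat W_0)$. Now (F4) changes $\hat W$, at a vanishing fraction of positions, into a noise of law $p$ independent of $Z$. This proves the first statement.

For the second, consider all ergodic laws of $(Z,U,W)$ with the given marginals on $(Z,U)$ and $(Z,W)$. They form a $G_\delta$ subset of a compact metrizable space, hence a Baire space. The function $H(W_0|Z,U)$ is an infimum of continuous functions, so its zero set is a $G_\delta$. That set is dense by the first statement. By symmetry, the same holds for $H(U_0|Z,W)$. The intersection of the two sets is therefore dense. ∎

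*Proof of Theorem 4.* Necessity holds because a factor $W^{(k)}$ of $(Z,U)$ satisfies $h(W^{(k)}|Z)\le h(U|Z)$.

*Strict inequality.* By (F2), write $(Z,U)\cong(Z,S,B)$ with $h(S|Z)<h(U|Z)-h(W|Z)$. Since $B$ is a noise independent of $(Z,S)$, the process $W$ is simulable from $(Z,S)$. By (F3), $(Z,S,W)\cong(Z,S,A)$, where $A$ is a noise independent of $(Z,S)$ and
$$h(A)\le h(W|Z)<h(U|Z,S).$$
Lemma 12 approximates $A$ over $(Z,S)$ by factors $A^{(k)}\preceq(Z,U)$. Apply to $(Z,S,A^{(k)})$ the stationary map that takes $(Z,S,A)$ to $W$. The resulting processes approximate $W$ over $Z$.

*Equality.* If $h(W|Z)=0$, then $W\preceq(Z,U)$ by (F3). Otherwise, use (F1) and (F2) to write $(Z,W)\cong(Z,S,B)$ with finite alphabets, where $B$ is a noise independent of $(Z,S)$ whose law $p$ has $H(p)>0$.

Form $B^\theta$ by replacing each letter of $B$, independently with probability $\theta$, by a fixed most likely letter. The new law strictly majorizes $p$, so it has strictly smaller entropy. The strict case therefore approximates $(S,B^\theta)$ over $Z$ by factors $(S^{(k)},B^{\theta,k})$ of $(Z,U)$. These satisfy
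$$h(U|Z,S^{(k)})=h(U|Z)-h(S|Z)=H(p).$$

Apply (F4) over $(Z,S^{(k)})$. It changes $B^{\theta,k}$ into a noise $B^{(k)}\preceq(Z,U)$ of law $p$, independent of $(Z,S^{(k)})$. The fraction of changed letters tends to zero with $\theta$, uniformly in $k$. Let $\theta\to0$, with $k\to\infty$ sufficiently fast. Then $(S^{(k)},B^{(k)})$ approximates $(S,B)$ over $Z$. Mapping back to $W$ completes the proof. ∎

## Appendix C: Converse of Theorem 6

Consider a code with perfect realism and set $V=(M,J)$. Then $(V,Y)$ is simulable from $X$. Since $L_d$ is independent of $(X,V)$, we have $X-V-Y$. Thus $(X,V,Y)$ is a test triple. Since $J$ is independent of $X$,
$$\bar I(X;V)=h(X|J)-h(X|M,J)\le h(M)\le R.$$
Also $\bar I(Y;V)\le h(M,J)\le R+R_c$. The distortion is therefore at least $\Delta^*(R,R_c)$. Finally,
$$h=h(Y)\le h(M,J,L_d)\le R+R_c+R_d.\qquad\blacksquare$$

## Appendix D: Proof of Theorem 7

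### A. The lower bound

Take a test triple admissible in (3), and regard the entire process $V$ as one random variable. Then $X^n-V-Y^n$, with $I(X^n;V)\le nR+o(n)$ and $I(Y^n;V)\le n(R+R_c)+o(n)$. With probability $\theta$, erase $V$ and draw $Y^n$ independently. Since $R>0$, the result satisfies (4) for large $n$. The distortion grows by at most $\theta d_{\max}$. Hence $\Delta_\infty\le\Delta^*$.

### B. Aligned laws

Fix a splitting $X=\varphi(S,B)$ with finite alphabets, and let $p$ be the law of $B_0$. Call a law of $(S^n,X^n,V,Y^n)$ *aligned* if $X^n-(S^n,V)-Y^n$, and both $(S^n,X^n)$ and $(S^n,Y^n)$ have the law of a block of the process $(S,X)$.

**Lemma 13.** *Suppose that for arbitrarily large $n$ there is an aligned law with $I(X^n;V|S^n)\le nr$, $I(Y^n;V|S^n)\le nr'$ and distortion at most $\delta$. For every $\varepsilon>0$ there is a test triple with $Y=\varphi(S,B')$ and $(S,B')\overset d=(S,B)$, such that*
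$$\bar I(X;V|S)\le r,\qquad \bar I(Y;V|S)\le r',\qquad \mathbb E\,d(X_0,Y_0)\le\delta+\varepsilon.$$

*Proof.* Extend the aligned law by drawing $B^n$ from $(S^n,X^n)$ and $B'^n$ from $(S^n,Y^n)$, through independent uses of $P_{B^n|S^n,X^n}$. Given $S^n$, both words have law $p^{\otimes n}$, and
$$B^n-X^n-V-Y^n-B'^n.$$

Now start from the process $(S,B)$ and an independent $n$-tower $T$. Independently on each block, draw $(V,B'^n)$ from its conditional law given $(S^n,B^n)$. Outside the blocks, draw the letters of $B'$ independently from $p$. Let the process $V$ consist of $S$, $T$ and the drawn values. All these processes are simulable from $X$.

Given $(S,T)$, the blocks are independent and have the extended law. Hence $B'$ is a noise of law $p$ independent of $S$, and $B-V-B'$. With $Y=\varphi(S,B')$ we obtain a test triple, and
$$\bar I(X;V|S)=P(T_1=1)\,I(B^n;V|S^n)\le r.$$
The bound for $Y$ follows in the same way.

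Finally, choose a finite-window function of $(S,B)$ that differs from $X_0$ with probability at most $\eta$. It has the same accuracy for $X$ and for $Y$, both in the process and under the extended block law. The distortion is thus at most $\delta+4\eta d_{\max}+o(1)$. ∎

**Lemma 14.** *Let $d$ be Euclidean, and let $(X^n,V,Y^n)$ satisfy (4) with distortion $\delta$.*

1. *If $R_c=0$, there is an aligned law with distortion at most $\delta$ and $I(X^n;V|S^n)=I(Y^n;V|S^n)\le nR$.*
2. *For any $R_c$, there is an aligned law with distortion at most $\delta$ and $I(X^n;V|S^n)\le nR+H(S^n)$.*

*Proof of 1.* Let $\mathrm{mmse}(X^n|V)$ be the least mean squared error per letter in estimating $(e(X_t))_{t\le n}$ from $V$. Conditional independence gives
$$\delta\ge\mathrm{mmse}(X^n|V)+\mathrm{mmse}(Y^n|V).$$
The constraints are symmetric, so we may assume that the first term is at most $\delta/2$. Attach $S^n$ with $S^n-X^n-V$. Replace $Y^n$ by a conditionally independent copy of $X^n$ given $(S^n,V)$. The new law is aligned, its distortion is $2\,\mathrm{mmse}(X^n|S^n,V)\le\delta$, and $I(X^n;V|S^n)\le I(X^n;V)$.

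With $S$ omitted, this is the argument of [8], [9], and it also gives $\Delta_\infty(R,0)=2D(R)$.

*Proof of 2.* Fix $s\ge0$. For laws $a,b$ on $\mathcal X^n$, let $F(a,b)$ be the minimum of $I(X^n;Y^n)+sn\,\mathbb E\,d(X^n,Y^n)$ over their couplings. We need the inequality
$$F(a,b)\ge\tfrac12F(a,a)+\tfrac12F(b,b),\tag{10}$$
which is the positivity of the Sinkhorn divergence [19, Theorem 1]. We include a proof for our setting.

The Gaussian kernel $k(x,y)=2^{-sn\,d(x,y)}$ is positive semidefinite and has positive entries. By Sinkhorn's theorem [26] and symmetry, there is $u>0$ such that $a(x)u(x)k(x,y)u(y)a(y)$ couples $a$ with itself. The cost of this coupling is $2\mathbb E_a\log u$. Define $v$ likewise for $b$. By the Cauchy–Schwarz inequality,
$$\sum_{x,y}a(x)u(x)k(x,y)v(y)b(y)\le1.$$
By the log-sum inequality, every coupling of $a$ and $b$ then satisfies
$$I(X^n;Y^n)\ge\mathbb E\log\big[u(X^n)k(X^n,Y^n)v(Y^n)\big].$$
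Thus $F(a,b)\ge\mathbb E_a\log u+\mathbb E_b\log v$, which implies (10).

Now attach $S^n$ to $X^n$ and $\tilde S^n$ to $Y^n$, through independent uses of $P_{S^n|X^n}$. Set $W=(S^n,\tilde S^n)$. Then
$$I(X^n;Y^n|W)\le I(X^n,S^n;Y^n,\tilde S^n)=I(X^n;Y^n)\le nR.$$
Let $a_W,b_W$ be the conditional laws of $X^n,Y^n$ given $W$. We obtain $\mathbb EF(a_W,b_W)\le nR+sn\delta$. By (10), after exchanging the two sides if necessary,
$$\mathbb EF(a_W,a_W)\le nR+sn\delta.$$

Given $W$, redraw $(X^n,Y^n)$ from an optimal coupling of $a_W$ with itself. Both $(S^n,X^n)$ and $(S^n,Y^n)$ now have the required law. Removing $\tilde S^n$ from the conditioning costs at most $H(S^n)$, so
$$I(X^n;Y^n|S^n)+sn\,\mathbb E\,d(X^n,Y^n)\le nR+H(S^n)+sn\delta.$$

The laws with these two marginals form a compact convex set, on which the conditional mutual information is convex and continuous. The last inequality can be met for every $s\ge0$, and $Y^n=X^n$ has zero distortion. By the minimax theorem, a single law has both $I(X^n;Y^n|S^n)\le nR+H(S^n)$ and distortion at most $\delta$. Take $V=Y^n$. ∎

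### C. Achievability

Let $\delta$ exceed the claimed value, and fix $\theta\in(0,1)$. In case 1, take $S$ constant, so that every law in (4) is aligned. In cases 2 and 3, use (F2) to choose a splitting of $X$ with $h(S)<\theta R/3$, and apply Lemma 14. In case 3, it is applied to laws admissible for $\Delta_n(R,\infty)$.

In all cases, Lemma 13 gives a test triple with distortion at most $\delta+\varepsilon$ and
$$\bar I(X;V|S)\le R+\theta R/3,\qquad \bar I(Y;V|S)\le\min(R+R_c,h).$$
Here the bound by $h$ is automatic. Thus (5) holds with $\min(R_c,h)$ in place of $R_c$. Proposition 10 and Appendix C give
$$\Delta^*(R,R_c)\le\delta+\theta d_{\max}+2\varepsilon.$$
Together with the lower bound, this proves the stated equalities.

### D. Invertibility

Suppose $R+R_c+R_d=h$. In the code just constructed, the source is $\varphi(S,B)$ and the output is $\varphi(S,B')$, with the same process $S\preceq M$. Carry out step (i) of Section V-B with $Z=S$. This is possible because $h(M|S,J)\le h(M)-h(S)<R-h(S)$. The message becomes $(S,A)$, where $A$ is a noise of entropy $R-h(S)$ independent of $(S,J)$.

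Let $N$ be an independent noise of entropy $h-R$. Both $B$ and $(A,N)$ are noises independent of $(S,J)$, and both have entropy $h-h(S)$. By the second statement of Lemma 12, we may replace $(A,N)$ by an approximation over $(S,J)$ such that
$$(S,J,A,N)\cong(S,J,B)\cong(X,J).$$
The output law is unchanged, and the distortion converges by (8).

Next let $L$ be an independent noise of entropy $R_d$. Both $(A,J,L)$ and $B'$ are noises independent of $S$ with entropy $h-h(S)$. By Lemma 12 again, we may replace $B'$ by an approximation over $S$ such that $(S,B')\cong(S,A,J,L)$. The distortion converges by (9). With $M=(S,A)$ and $L_d=L$, the code is invertible. ∎

## Appendix E: Proof of Theorem 9

### A. A hidden process of zero entropy

Rudolph [20] constructed a mixing system of zero entropy with *minimal self-joinings of all orders*. In every ergodic joining of finitely many copies of it, the copies fall into mutually independent classes, and copies in the same class are time shifts of one another. The system has no nontrivial proper factors. It is therefore generated by a process $C$ with values $\pm1$ and mean zero.

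Mixing and aperiodicity give $\rho=\sup_{t\neq0}|\mathbb E\,C_0C_t|<1$. Choose $a,b\in(1,3/2)$, with $1,a,b$ rationally independent, so close to $1$ that
$$c_1:=2(a+b)>c_0:=\rho(2+a^2+b^2).$$
For independent copies $C^{(1)},\dots,C^{(4)}$, set
$$\xi=C^{(1)}+C^{(2)}-aC^{(3)}-bC^{(4)},\qquad \zeta=C^{(3)}+C^{(4)}-aC^{(1)}-bC^{(2)}.$$
The pair $(\xi,\zeta)$ is ergodic and has zero entropy. Moreover $\zeta\overset d=\xi$, $|\xi_t|\le5$, $\mathbb E\,\xi_0=0$ and $\mathbb E\,\xi_0\zeta_0=-c_1$. Factors of $\xi$ cannot reproduce this correlation.

**Claim 15.** *If $\xi'\preceq\xi$ and $\xi'\overset d=\xi$, then $\mathbb E\,\xi_0\xi'_0\ge-c_0$.*

*Proof.* There is an ergodic joining of the $C^{(i)}$ with four mutually independent copies $D^{(i)}$ in which
$$\xi'=D^{(1)}+D^{(2)}-aD^{(3)}-bD^{(4)}.$$
To obtain it, take an ergodic component of the conditionally independent joining over $\xi'$.

By rational independence, $D^{(3)}$ and $D^{(4)}$ are factors of $\xi'$, hence of $\xi$. Each is therefore a shift of some $C^{(i)}$. Neither $C^{(1)}$ nor $C^{(2)}$ is a factor of $\xi$, because exchanging them preserves both $\xi$ and the joint law. So $D^{(3)},D^{(4)}$ are shifts of $C^{(3)},C^{(4)}$ in some order.

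Each of $D^{(1)},D^{(2)}$ is then independent of $C^{(3)},C^{(4)}$, and is correlated with at most one of $C^{(1)},C^{(2)}$. Every correlation is at least $-\rho$. Since $2ab\le a^2+b^2$, the claim follows. ∎

### B. The source

Let $\pi_s=\pi+su$, for $|s|\le5$, be probability vectors on $\mathcal X$ with full support and $u\ne0$. Given $\xi$, let the $X_t$ be independent with laws $\pi_{\xi_t}$. Then $X$ is a letterwise function of $\xi$ and an independent noise, so it is ergodic.

A noise is independent of every zero-entropy process that is jointly stationary with it, whether or not the pair is ergodic [27]. It follows that the conditional law of $X$ given $\xi$ is unchanged by further conditioning on a jointly stationary zero-entropy process $\eta$. Take $\eta$ to be a conditionally independent copy of $\xi$ given $X$. Then $\pi_{\xi_0}=\pi_{\eta_0}$, so $\eta=\xi$. Hence $\xi\preceq X$.

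Let $(X,V,Y)$ be a test triple, and let $\xi'$ be the factor of $Y$ corresponding to $\xi$. It has zero entropy and is simulable from $\xi$. By (F3), $\xi'\preceq\xi$, so Claim 15 applies. By the preceding paragraph, given $\xi$, the $Y_t$ are independent with laws $\pi_{\xi'_t}$.

We have $h(X)=H(X_0|\xi)$ and $h(X|V)=h(X|V,\xi)\le H(X_0|V,\xi)$, and likewise for $Y$. Using also $\xi\preceq X$, we obtain
$$I(X_0;V|\xi)\le\bar I(X;V),\qquad I(Y_0;V|\xi)\le\bar I(Y;V),\qquad X_0-(V,\xi)-Y_0.\tag{11}$$

The same reasoning shows that every factor of $X$ with the law of $\zeta$ is a factor of $\xi$. By Claim 15, such factors cannot approximate $\zeta$. This justifies the last sentence of Remark 5.

Block codes, however, can use $\zeta$. Choose a finite-alphabet chain $X_0-V_0-Y_0$, conditionally on $(\xi_0,\zeta_0)$, with marginals $\pi_{\xi_0}$ and $\pi_{\zeta_0}$. Use it independently at each position, and include $(\xi,\zeta)$ in $V$. Since $H(\xi^n,\zeta^n)=o(n)$, this satisfies (4) for large $n$ whenever
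$$I(X_0;V_0|\xi_0,\zeta_0)<R,\qquad I(Y_0;V_0|\xi_0,\zeta_0)<R+R_c.\tag{12}$$
The resulting process $(X,V,Y)$ is ergodic. The soft covering construction in Step 2 of Proposition 10 therefore applies, with $m=n$, $S$ constant and $Y$ in place of $B$. It gives fixed-length block codes with no larger asymptotic distortion and vanishing TVD from the source.

### C. Non-Euclidean distortion measures

By Schoenberg's criterion [28], there is $u$ with $\sum_xu(x)=0$ and
$$\kappa=\sum_{x,y}u(x)u(y)d(x,y)>0.$$
Take $\pi$ uniform and scale $u$ down as needed. For some constants $d_0,d_1$,
$$\sum_{x,y}\pi_s(x)\pi_t(y)d(x,y)=d_0+(s+t)d_1+\kappa st.$$
A constant $V_0$ in (12) gives $\Delta_\infty(R,0)\le d_0-\kappa c_1$ for every $R>0$.

For a test triple with $\bar I(X;V)\le R$, (11) gives $I(X_0;Y_0|\xi)\le R$. Pinsker's inequality and Claim 15 yield
$$\Delta^*(R,\infty)\ge d_0-\kappa c_0-d_{\max}\sqrt R.$$
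Since $c_1>c_0$, the first statement follows.

### D. Squared error with intermediate common randomness

In this subsection, information is measured in nats. Let $\mathcal X=\{0,\pm1,\pm\ell\}$ with $\ell>1$. Let $\pi_s$ be symmetric, with
$$\pi_s(\{\pm1\})=\frac{6+s}{20},\qquad \pi_s(\{\pm\ell\})=\frac{k(s)}{\ell^2},\qquad k(s)=\frac{6-s}{40}.$$
Its variance is $\sigma^2(s)=(18+s)/40<1$. Put $G_i=(108+c_i)/1600$. Then
$$\mathbb E\,\sigma^2(\xi_0)k(\xi'_0)\le G_0<G_1=\mathbb E\,\sigma^2(\xi_0)k(\zeta_0).$$

Fix $R_c>0$ with $G:=(\sqrt{G_0}+2\sqrt{R_c})^2<G_1$. Write $Y_0^\ell=Y_0\mathbf 1\{|Y_0|=\ell\}$. Fix $\ell$ so large that $Y_0^\ell$ has entropy less than $R_c$ under every $\pi_s$. We now let $R\to0$, with $R\le R_c$. The marginals are fixed, so minimizing the distortion means maximizing $\mathbb E\,X_0Y_0$.

*Block codes.* Draw $Y_0\sim\pi_{\zeta_0}$ and set $V_0=Y_0^\ell$. For small $\lambda>0$, draw $X_0$ from $\pi_{\xi_0}(x)(1+\lambda xV_0)$. By symmetry, this is a probability vector and $X_0$ has the required marginal. Direct expansion gives
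$$\mathbb E\,X_0Y_0=\lambda G_1,\qquad I(X_0;V_0|\xi_0,\zeta_0)=\tfrac12\lambda^2G_1+O(\lambda^3).$$
The second condition in (12) holds by the choice of $\ell$. Hence block codes achieve
$$\mathbb E\,X_0Y_0\ge\sqrt{2RG_1}-O(R).\tag{13}$$

*Stationary codes.* Take a test triple admissible in (3), and set $\tilde Y=\mathbb E[Y_0|V,\xi]$. By (11), $\mathbb E\,X_0Y_0=\mathbb E\,X_0\tilde Y$.

The variable $Y_0-Y_0^\ell$ is bounded by $1$ in absolute value and has mean zero given $\xi$. Pinsker's inequality with (11), and Jensen's inequality, give respectively
$$\mathbb E\big[\mathbb E[Y_0-Y_0^\ell|V,\xi]^2\big]\le2(R+R_c)\le4R_c,\qquad \mathbb E\big[\sigma^2(\xi_0)\,\mathbb E[Y_0^\ell|V,\xi]^2\big]\le G_0.$$
By Minkowski's inequality, $\mathbb E[\sigma^2(\xi_0)\tilde Y^2]\le G$.

Apply the variational formula for relative entropy conditionally on $(V,\xi)$, with reference law $\pi_{\xi_0}$:
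$$\lambda\,\mathbb E\,X_0\tilde Y\le I(X_0;V|\xi)+\mathbb E\ln\sum_x\pi_{\xi_0}(x)e^{\lambda x\tilde Y}\le R+\tfrac12\lambda^2G+O(\lambda^3).$$
The implied constant depends only on $\ell$. Taking $\lambda=\sqrt{2R/G}$ gives
$$\mathbb E\,X_0Y_0\le\sqrt{2RG}+O(R),$$
uniformly over admissible test triples. Since $G<G_1$, this is strictly smaller than the right side of (13) for small $R$. ∎
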